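# Worst-Case Robustness of Stable Matchings After Random Deletions: A Square-Root Law for Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the stable matchings of a Stable Marriage instance can move when an adversary changes a few agents. In the worst case, one deletion changes the outcome of almost everyone. We show that deleting a random number of random agents removes this fragility, for arbitrary strict preferences.

Let the $n$ agents have fixed utilities in $[0,1]$, and measure the distance between matchings by summing the absolute changes in utility. Draw the number of deleted agents on each side independently and uniformly from $\{0,\dots,\ell-1\}$. In the remaining instance, the expected maximum distance from a matching with at most $k$ blocking pairs to the nearest stable matching is $O(n\sqrt{k/\ell})$, and this is tight when $k$ counts agents covering the blocking pairs. Moreover, $k$ adversarial swaps or deletions, chosen after the random ones, move the men-optimal matching and the whole set of stable matchings by $O(n\sqrt{k\log n/\ell})$ in expectation. For bounded average list length, the same upper bounds hold for the number of agents who change partner. If exactly $\ell\le n/2$ random agents are deleted from an instance with equally large sides, the upper bounds hold with $\sqrt\ell$ in place of $\ell$.

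| Random deletions | From $k$ blocking pairs to stability | Effect of $k$ swaps or deletions | Lower bound for $k$ deletions |
|---|---|---|---|
| Uniform number below $\ell$ per side | $O(\sqrt{k/\ell})$ (Th. 6) | $O(\sqrt{k\log n/\ell})$ (Cor. 8) | $\Omega(\sqrt{k/\ell})$ (Th. 11) |
| Exactly $\ell$ in total, equal sides | $O(\sqrt{k}/\ell^{1/4})$ (Th. 6) | $O(\sqrt{k\log n}/\ell^{1/4})$ (Cor. 8) | $\Omega(1)$ for $k=4\sqrt\ell$ (Th. 11) |

*Table 1: Summary of results. Entries are expected worst-case distances per agent, for utilities in $[0,1]$. The lower bounds assume $n\ge400\ell$, and the first also $k\le\ell$.*

## 1 Introduction

A two-sided matching market consists of two groups of agents who rank each other. Its standard solution, due to Gale and Shapley [11], is a stable matching, in which no two agents would both rather be together than with their assigned partners. The input to such a market is rarely exact, since agents withdraw, revise their rankings, or misreport. An organizer therefore wants to know whether a few such changes can overturn the outcome for everyone else.

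Boehmer and Boehmer [5] proposed two ways to quantify this, with swaps in preference lists and deletions of agents as the elementary changes. In the worst-case view an adversary chooses the changes. In the average-case view they are random. In their experiments, a single adversarial swap almost always destroys the stability of a matching, while individual pairs withstand far more random noise than whole matchings do. This raises the question of how much is lost together with exact stability. Is a matching with few blocking pairs close to a stable one? Can a few changes move the stable matchings far?

In the worst case the answers are discouraging. If the acceptable pairs form a path and everyone prefers their left neighbor, deleting the leftmost agent changes every pair. We show that such behavior is exceptional in *every* market: a small amount of random noise protects against adversarial noise.

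**Our Contributions.** We fix an arbitrary instance, delete some agents at random, and let the adversary act on what remains. We assume nothing about the preferences beyond strictness. What matters is the *spread* $\sigma$ of the number of agents deleted from each side, which is roughly the number of values it is likely to take.

In Section 3, we bound the worst-case robustness of any instance in terms of the average-case robustness of its two extreme stable matchings. In Section 4, we derive our main results, stated here for utilities in $[0,1]$ and in expectation over the random deletions.

- Every matching whose blocking pairs can be covered by $k$ agents is within distance $O(n\sqrt{k/\sigma})$ of a stable matching (Theorem 6).
- After any $k$ swaps or deletions, every old stable matching is within distance $O(n\sqrt{k\log n/\sigma})$ of a new one, and conversely. The men-optimal matching moves by at most this much (Theorem 7 and Corollary 8).
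- If the average list length is bounded and $\sigma=\Omega(n)$, a constant number of rounds of the Gale–Shapley algorithm finds the final partner of all but an arbitrarily small constant fraction of the agents (Corollary 9).

In Section 5, we show that Theorem 6 is tight for uniformly distributed deletion budgets, and that Corollary 8 is then tight up to a factor $\sqrt{\log n}$.

**Related Work.** One line of work computes matchings that stay exactly stable under changes [9, 12]. Another computes a closest stable matching after a change [6, 7]. We instead bound how close such a matching is guaranteed to be.

Large effects of small changes are known even for uniformly random preferences. In a balanced market, adding one agent [2] or letting one agent act strategically [15] substantially changes the average ranks. Positive results have relied on structure. Azevedo and Leshno [3] prove generic continuity for a continuum of students and finitely many colleges. Schwartz and Song [18] control the effect of one student when colleges have similar preferences. Ahlberg et al. [1] study random perturbations when both agents of a pair share one random cost. To our knowledge, no earlier bound covers adversarial changes in finite one-to-one markets with arbitrary preferences.

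Matchings with few blocking pairs can be computed in few rounds [8, 10]. These guarantees concern the number of blocking pairs, and the path example shows that a small number does not imply closeness to a stable matching.

Our model is a smoothed analysis in the sense of Spielman and Teng [19]. Technically, we use the quasi-stable matchings of Blum et al. [4], to whom Lemma 2 is essentially due, and an insertion procedure in the style of Roth and Vande Vate [17]. The idea that rejection chains end at vacancies is familiar from markets with random preferences [14]. Here the vacancies come from a few additional random deletions, as in the sprinkling method for random graphs.

## 2 Preliminaries

An instance $\mathcal I=(U,W,\mathcal P)$ of Stable Marriage has nonempty sets $U$ of men and $W$ of women, with $n=|U|+|W|$. Each agent has a strict preference list over some or all agents of the other side. Acceptability is mutual, and every listed agent is preferred to being unassigned. We write $M(a)$ for the partner of $a$ in a matching $M$, and $M(a)=\bot$ if $a$ is unassigned or has been deleted.

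An acceptable pair *blocks* $M$ if its agents prefer each other to their partners. The set $\mathcal S(\mathcal I)$ of *stable* matchings consists of those without blocking pairs. The *defect* of a matching is the minimum size of a set of agents meeting all its blocking pairs. It is at most the number of blocking pairs. We write $\mathcal I-S$ for the instance without the agents in $S$.

**Fact 1** ([16, Theorems 2.12, 2.13 and 2.25]). *There is a men-optimal stable matching, which among stable matchings is best for every man and worst for every woman. Symmetrically, there is a women-optimal one. In both, deleting men makes every remaining man weakly better off and every woman weakly worse off. The symmetric statement holds for deleting women.*

**Distances.** Each agent $a$ has a utility function $u_a$ on its acceptable partners and $\bot$. It is weakly increasing in the preferences of $a$ and has values in $[0,R_a]$, where $R_a\ge1$. Utilities are fixed before any deletions. Let $\rho=\frac1n\sum_aR_a$ and

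$$\operatorname{dist}(M,M')=\sum_a\min\{1,\,|u_a(M(a))-u_a(M'(a))|\}.$$

Two cases are of particular interest.

- For the *welfare distance*, all utilities lie in $[0,1]$, so $\rho=1$.
- For the *partner distance*, consecutive options differ by one unit of utility. Then $\operatorname{dist}$ counts the agents whose partner changes, and $\rho\le d+1$, where $d$ is the average list length.

The *height* of $M$ is the vector $h(M)$ with entry $-u_a(M(a))$ for each man $a$ and $u_a(M(a))$ for each woman $a$. Put $\|z\|=\sum_a\min\{1,|z_a|\}$. This satisfies the triangle inequality, and $\operatorname{dist}(M,M')=\|h(M)-h(M')\|$. Minima, maxima and inequalities between vectors are taken entrywise.

Let $\alpha(\mathcal J)$ and $\beta(\mathcal J)$ be the heights of the men-optimal and women-optimal matchings of an instance $\mathcal J$. By Fact 1, the height of every stable matching lies between them.

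**Random Deletions.** Order $U$ and $W$ independently and uniformly at random. Let $\mathcal I_{i,j}$ be the instance without the first $i$ men and the first $j$ women. A negative index deletes nobody, and an index that is too large deletes the whole side. Write $\alpha_{i,j}=\alpha(\mathcal I_{i,j})$ and $\beta_{i,j}=\beta(\mathcal I_{i,j})$.

The *remaining instance* is $\mathcal I^*=\mathcal I_{L_U,L_W}$, where $L_U\in\{0,\dots,|U|\}$ and $L_W\in\{0,\dots,|W|\}$ are drawn independently of the orders. The deletions have *spread* $\sigma$ if

1. each of $L_U$ and $L_W$ takes every value with probability at most $1/\sigma$, and
2. $L_U$ and $L_W$ are independent or have a constant sum.

Our two main examples are the following.

- *Uncertain budgets.* $L_U$ and $L_W$ are independent and uniform on $\{0,\dots,\ell-1\}$. Then $\sigma=\ell$.
- *Exact budget*, the deletion model of [5]. Exactly $\ell$ agents are deleted uniformly at random. If $|U|=|W|$ and $1\le\ell\le n/2$, then $L_U$ is hypergeometric with variance $\Theta(\ell)$, and $\sigma=\Theta(\sqrt\ell)$.

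Always $\sigma\le|U|+1\le n$. Throughout, $k\ge1$ and all implied constants are absolute.

## 3 From Worst-Case to Average-Case Robustness

In this section the instance is arbitrary. We repair a matching of small defect in two steps. First we make it quasi-stable, and then we combine it with extreme stable matchings.

**Quasi-Stable Matchings.** A matching is *$W$-quasi-stable* if the woman in each of its blocking pairs is unassigned. Such a matching can be combined with a stable one just as two stable matchings can.

**Lemma 2.** *Let $M'$ be $W$-quasi-stable and $M^*$ stable. Giving every man the better of his two partners yields a stable matching $M''$. In $M''$, every woman who is in no blocking pair of $M'$ has the worse of her two partners.*

*Proof.* Suppose two men $m=M'(w)$ and $m^*=M^*(w)$ both receive $w$. Each of them prefers $w$ to his other partner. If $w$ prefers $m$, then $\{m,w\}$ blocks $M^*$. Otherwise $\{m^*,w\}$ blocks $M'$ although $w$ is assigned. Both are impossible, so $M''$ is a matching.

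Every man assigned in $M^*$ is assigned in $M''$. Every woman assigned in $M''$ is assigned in $M^*$, since otherwise she and her $M''$-partner would block $M^*$. By counting, $M''$ and $M^*$ assign the same agents.

Suppose $\{m,w\}$ blocks $M''$. Then $m$ prefers $w$ to both of his partners. If $M''(w)=M^*(w)$, the pair blocks $M^*$. Otherwise $M''(w)=M'(w)\neq\bot$, and the pair blocks $M'$ with $w$ assigned. Hence $M''$ is stable.

Finally, let $M'(w)\ne M^*(w)$. If $M''(w)=\bot$, then $M^*(w)=\bot$ is her worse option. Otherwise the man $M''(w)$ is her partner in one of the two matchings and prefers her to his partner in the other. If $w$ is in no blocking pair of either matching, she must prefer her other partner. ∎

**Absorbing Rejection Chains.** Resolving the blocking pairs of a matching of defect $k$ starts at most $k$ rejection chains, which may run through the whole instance. If $s$ random men are absent, however, a chain stops as soon as it displaces one of them. So the chains together reach only about $kn/s$ men.

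**Lemma 3.** *Let $\mathcal J$ have at most $n$ agents, let $M$ be a matching of defect at most $k$, and let $1\le s\le n$. Let $S$ be a uniformly random set of $s$ men, or all men if there are fewer. Then there is a random set $Z\supseteq S$ of agents with the following properties.*

*(a) For every $M^*\in\mathcal S(\mathcal J-S)$, some stable matching of $\mathcal J-S$ has height $\min\{h(M),h(M^*)\}$ outside $Z$.*

*(b) $\alpha(\mathcal J-S)\le h(M)$ outside $Z$.*

*(c) $|Z|\le3Q+2s+k$, where $\Pr(Q>y)\le e^{-ys/(8n)}$ for all integers $y\ge2kn/s$.*

*Proof.* Let $A$ be a set of at most $k$ agents meeting all blocking pairs of $M$. We maintain a matching $M'$, which initially consists of the pairs of $M$ that avoid $A$. The men in $A$ and the $M$-partners of women in $A$ are *waiting*. There are at most $k$ of them. All other men are *settled*. A settled man *claims* his current partner and every woman he prefers to his current assignment.

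While some man is waiting, pick one, $m$, by a fixed rule and do the following.

1. If $m$ is picked for the first time, *inspect* whether $m\in S$. If so, discard him.
2. If $m$ is not discarded, settle him with the first woman $w$ on his list who prefers him to all her claimants. Her previous partner, if any, becomes waiting. If there is no such woman, settle $m$ as unassigned.

The procedure maintains two invariants.

(I1) Every assigned woman is matched to her best claimant.

(I2) A woman outside $A$ who is unassigned in both $M$ and $M'$ has no claimant.

Initially, a violation of either would give a blocking pair of $M$ that avoids $A$. When $m$ settles, he is the best claimant of $w$. Every woman he passes over already has a better claimant, so her best claimant is unchanged. Withdrawing the claims of the displaced man harms neither invariant.

Each iteration either reduces the number of waiting men, or keeps that number and improves the partner of a woman. Women never lose their partner without getting a better one. So the procedure terminates. At the end, we remove the uninspected men of $S$ and their pairs.

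Now $M'$ is a matching of $\mathcal J-S$, and it is $W$-quasi-stable by (I1). Let $Q$ be the number of inspected men. Let $Z$ consist of $A$, the men of $S$ and their $M$-partners, and the inspected men and their partners in $M$ and $M'$. Then $|Z|\le3Q+2s+k$.

Agents outside $Z$ have the same partner in $M$ and $M'$. By (I2), no woman outside $Z$ is in a blocking pair of $M'$. Lemma 2 therefore gives (a). Applying (a) to the men-optimal matching gives (b), because every stable matching has height at least $\alpha(\mathcal J-S)$.

The procedure learns about $S$ only through inspections, so their outcomes are distributed as draws without replacement. It stops at the latest with the $k$-th discarded man. Thus $Q>y$ requires that $y$ draws contain fewer than $k$ men of $S$, while the expected number is at least $ys/n\ge2k$. The Chernoff bound, which holds for sampling without replacement [13], gives (c). ∎

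Consider any $N$ applications of Lemma 3, possibly dependent. A union bound, summed over all $y\ge(2k+8\ln N)n/s$, gives

$$\mathbb E\max|Z|=O\big((k+\ln N)\,n/s+s\big).\tag{1}$$

Lemmas 2 and 3 also hold with the sides exchanged. Minima of heights then become maxima, and (b) becomes $h(M)\le\beta(\mathcal J-T)$ for a random set $T$ of women.

**The Reduction.** We can now bound the distance of an arbitrary almost stable matching from $\mathcal S(\mathcal J)$ by quantities that involve only random deletions.

**Proposition 4.** *Let $\mathcal J$ have at most $n$ agents and let $1\le s\le n$. Let $S$ and $T$ be random sets of $s$ men and $s$ women as in Lemma 3. Every matching $M$ of defect at most $k$ satisfies*

$$\operatorname{dist}(M,\mathcal S(\mathcal J))\le O\Big(\frac{kn}s+s\Big)+\mathbb E\|\beta(\mathcal J-T)-\beta(\mathcal J-S)\|+\mathbb E\|\alpha(\mathcal J)-\alpha(\mathcal J-S)\|.$$

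*Proof.* Apply Lemma 3 to $S$ and its mirror image to $T$, obtaining sets $Z$ and $Z'$. Outside $Z\cup Z'$,

$$\alpha(\mathcal J-S)\le h(M)\le\beta(\mathcal J-T).\tag{2}$$

By Lemma 3(a), some stable matching $M_1$ of $\mathcal J-S$ has height $\min\{h(M),\beta(\mathcal J-S)\}$ outside $Z$.

In $\mathcal J$, every blocking pair of $M_1$ contains a man of $S$, and he is unassigned. So the mirror image of Lemma 2 applies to $M_1$ and the men-optimal matching of $\mathcal J$. It yields $M_2\in\mathcal S(\mathcal J)$ such that, outside $Z$,

$$h(M_2)=\max\big\{\min\{h(M),\beta(\mathcal J-S)\},\ \alpha(\mathcal J)\big\}.$$

Write $x_+=\max\{x,0\}$. Outside $Z\cup Z'$ we obtain, entrywise,

$$\begin{aligned}|h(M_2)-h(M)|&\le\big(h(M)-\beta(\mathcal J-S)\big)_++\big(\alpha(\mathcal J)-h(M)\big)_+\\&\le|\beta(\mathcal J-T)-\beta(\mathcal J-S)|+|\alpha(\mathcal J)-\alpha(\mathcal J-S)|,\end{aligned}$$

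where the second step uses (2). Each agent of $Z\cup Z'$ contributes at most $1$ to the distance. Taking expectations and using (1) finishes the proof. ∎

## 4 Robustness After Random Deletions

The two expectations in Proposition 4 can be large for a particular instance. However, utilities change monotonically as more agents of one side are deleted, and they have a bounded range. So they can change quickly only for few deletion budgets.

**Lemma 5.** *Let the deletions have spread $\sigma$. Let $\gamma\in\{\alpha,\beta\}$, let $s\ge1$, and let $(i,j)=(L_U+x,L_W+y)$ for fixed integers $x,y$. Then*

$$\mathbb E\|\gamma_{i+s,j}-\gamma_{i,j}\|\le\frac{2s\rho n}\sigma\qquad\text{and}\qquad\mathbb E\|\gamma_{i,j+s}-\gamma_{i,j}\|\le\frac{2s\rho n}\sigma.$$

*Proof.* By symmetry we prove only the first bound. Condition on both orders.

If $L_U$ and $L_W$ are independent, condition also on $j$. By Fact 1, the entry of agent $a$ in $\gamma_{t,j}$ is nonincreasing in $t$ while $a$ is present. It jumps at most once when $a$ is deleted and is constant afterwards. Its total variation is therefore at most $2R_a$. The step from $t$ to $t+1$ lies between $i$ and $i+s$ with probability at most $s/\sigma$. Summing over steps and agents gives the bound.

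Now let $i+j$ be a constant $c$. Deleting men and restoring women both lower the heights of present agents. So the same argument applies to the sequence $\gamma_{t,c-t}$ and bounds $\mathbb E\|\gamma_{i+s,j-s}-\gamma_{i,j}\|$. It remains to observe that

$$|\gamma_{i+s,j}-\gamma_{i,j}|\le|\gamma_{i+s,j-s}-\gamma_{i,j}|.$$

For agents present in $\mathcal I_{i+s,j}$, this follows from Fact 1. For absent men the two sides are equal, and for absent women the left side is zero. ∎

**Almost Stable Matchings.** The right-hand side of Proposition 4 does not depend on $M$. We therefore obtain a bound for all almost stable matchings at once.

**Theorem 6.** *For every instance and all random deletions of spread $\sigma$,*

$$\mathbb E\max_M\ \operatorname{dist}(M,\mathcal S(\mathcal I^*))=O\Big(n\sqrt{\rho k/\sigma}\Big),$$

*where $M$ ranges over all matchings of $\mathcal I^*$ of defect at most $k$.*

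*Proof.* Distances are at most $n$, so assume $\rho k<\sigma$. Condition on the deleted agents and apply Proposition 4 to $\mathcal I^*$, with $S$ and $T$ the next $s$ agents in the two orders. By Lemma 5 and the triangle inequality, the two expectations in the proposition sum to at most $6s\rho n/\sigma$ on average. Since $s\le s\rho n/\sigma$, the total is $O(kn/s+s\rho n/\sigma)$. Choose $s=\lceil\sqrt{k\sigma/\rho}\,\rceil$, noting that $1\le\sqrt{k\sigma/\rho}\le n$. ∎

For example, take uncertain budgets with $\ell=\varepsilon n$ and average list length $d\ge1$. Then every matching with $k$ blocking pairs can be made stable by changing $O(\sqrt{kdn/\varepsilon})$ pairs, in the sense of the expected maximum.

**Adversarial Changes.** Theorem 6 shows that changing $k$ agents creates no stable matching far from all old ones. The organizer also needs the converse, namely that an implemented matching can be repaired cheaply.

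A *$k$-modification* $\mathcal I'$ of $\mathcal I$ replaces the lists of at most $k$ agents by arbitrary orderings of subsets of these lists. Pairs that are no longer mutually acceptable are dropped, and an empty list models a deletion. We apply the same random deletions to $\mathcal I$ and $\mathcal I'$, and we measure all distances with the original utilities. Let $\Delta(\mathcal J,\mathcal J')$ be the largest of

- the distance between the two men-optimal matchings,
- the distance between the two women-optimal matchings, and
- the distance from any stable matching of either instance to the nearest stable matching of the other.

The idea is that a modified instance is squeezed between two unmodified ones with slightly different deletion budgets.

**Theorem 7.** *Let $\mathcal F$ be a family of $N$ $k$-modifications of $\mathcal I$, fixed before the random deletions. If the deletions have spread $\sigma$, then*

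$$\mathbb E\max_{\mathcal I'\in\mathcal F}\Delta(\mathcal I^*,\mathcal I'^*)=O\Big(n\sqrt{\rho(k+\ln N)/\sigma}\Big).$$

*Proof.* Put $\kappa=k+\ln N$. We may assume $\rho\kappa<\sigma$. Let $s=\lceil\sqrt{\kappa\sigma/\rho}\,\rceil$ and $b=n\sqrt{\rho\kappa/\sigma}$. Then $\kappa n/s$, $s\rho n/\sigma$, $s$ and $k$ are all $O(b)$.

Fix $\mathcal I'\in\mathcal F$ and let $A$ be its set of modified agents. A stable matching of $\mathcal I'_{i,j}$ has defect at most $k$ in $\mathcal I_{i,j}$. Conversely, *trim* a stable matching of $\mathcal I_{i,j}$ by removing its pairs that meet $A$. This affects at most $2k$ agents and gives a matching of defect at most $2k$ in $\mathcal I'_{i,j}$. When applying Section 3 to $\mathcal I'$, we add $A$ and the agents affected by trimming to the exceptional set. All other agents have utilities consistent with their lists in $\mathcal I'$.

Write $\alpha'_{i,j}$ and $\beta'_{i,j}$ for the extreme heights in $\mathcal I'_{i,j}$. We claim that for $(i,j)=(L_U+x,L_W+y)$ with fixed $x,y\in\{0,s\}$,

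$$\mathbb E\max_{\mathcal I'}\|\alpha'_{i,j}-\alpha_{i,j}\|=O(b)\qquad\text{and}\qquad\mathbb E\max_{\mathcal I'}\|\beta'_{i,j}-\beta_{i,j}\|=O(b).\tag{3}$$

By symmetry we treat $\alpha$. The event $i<s$ has probability at most $s/\sigma$ and contributes at most $ns/\sigma=O(b)$. So condition on $(i,j)$ with $i\ge s$. Apply Lemma 3(b) twice, each time with $S$ the next $s$ men in the order:

- to $\mathcal I'_{i-s,j}$ and the trimmed men-optimal matching of $\mathcal I_{i-s,j}$, and
- to $\mathcal I_{i,j}$ and the men-optimal matching of $\mathcal I'_{i,j}$.

In both cases, the instance and the matching are determined before $S$ is revealed. Outside the two exceptional sets we get

$$\alpha_{i+s,j}\le\alpha'_{i,j}\le\alpha_{i-s,j}.$$

By (1), the expected maximum size of these sets over $\mathcal F$ is $O(b)$. The remaining agents contribute at most $\|\alpha_{i-s,j}-\alpha_{i,j}\|+\|\alpha_{i,j}-\alpha_{i+s,j}\|$. This does not depend on $\mathcal I'$ and has expectation $O(b)$ by Lemma 5. This proves (3), and with it the bound for the two extreme matchings.

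Now let $(i,j)=(L_U,L_W)$. Theorem 6 bounds the distance from the stable matchings of all $\mathcal I'^*$ to $\mathcal S(\mathcal I^*)$. For the other direction, trim any $M\in\mathcal S(\mathcal I^*)$ and apply Proposition 4 to $\mathcal I'^*$:

$$\operatorname{dist}(M,\mathcal S(\mathcal I'^*))\le O(b)+\mathbb E\Big[\|\beta'_{i,j+s}-\beta'_{i+s,j}\|+\|\alpha'_{i,j}-\alpha'_{i+s,j}\|\ \Big|\ \mathcal I^*\Big].$$

Moving the maximum over $\mathcal F$ inside the conditional expectation only increases the right-hand side. By (3), replacing the four primed vectors by their unprimed versions costs $O(b)$ in expectation. What remains is $O(b)$ by Lemma 5. ∎

In particular, Theorem 7 covers the adversary of [5], even if it acts after seeing the remaining instance.

**Corollary 8.** *Let the deletions have spread $\sigma$, and let $\mathcal J$ range over all instances obtained from $\mathcal I^*$ by at most $k$ operations, each a deletion of an agent or a swap of two neighbors in a list. Then*

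$$\mathbb E\max_{\mathcal J}\Delta(\mathcal I^*,\mathcal J)=O\Big(n\sqrt{\rho k\log n/\sigma}\Big).$$

*For $k\le n$ deletions alone, $\log n$ can be replaced by $\ln(en/k)$.*

*Proof.* A swap of two neighbors in a remaining list is induced by moving one of them directly in front of the other in the original list. So each operation is described by at most three agents, and a fixed family of at most $n^{4k}$ modifications covers all choices. For deletions alone, $(en/k)^k$ modifications suffice. ∎

**Truncated Gale–Shapley.** In each round of the Gale–Shapley algorithm, every *active* man (one who is unassigned and has not exhausted his list) proposes to his next choice. Every woman keeps her best proposal so far. Floréen et al. [10] showed that for bounded lists a few rounds leave few blocking pairs. After random deletions, a few rounds also determine most of the final matching.

**Corollary 9.** *Let $\mathcal I$ have average list length $d\ge1$, and let the deletions have spread $\sigma=\varepsilon n$. After $r\ge1$ rounds on $\mathcal I^*$, the expected number of agents whose assignment differs from the men-optimal matching is $O(dn/\sqrt{\varepsilon r})$.*

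*Proof.* The number of active men never increases, and at most $dn/2$ proposals are made in total. So at most $k=\lfloor dn/(2r)\rfloor$ men are active after round $r$. If $k=0$, the algorithm has terminated.

Otherwise, the active men meet all blocking pairs of the current matching $M$. All other agents satisfy $h(M)\le\alpha_{L_U,L_W}$, since men only move down their lists and women only move up. Lemma 3(b) gives $h(M)\ge\alpha_{L_U+s,L_W}$ outside $Z$. Now apply (1) and Lemma 5 to the partner distance, with $s$ as in Theorem 6. ∎

## 5 Lower Bounds

Our lower bounds concern the welfare distance. They exploit the effect of one surplus agent, known from random markets [2], in a simple deterministic form.

A *gadget* has classes $P_1,P_2$ of men and $Q_1,Q_2$ of women, with all pairs acceptable. Men in $P_t$ prefer $Q_t$ to $Q_{3-t}$. Women in $Q_t$ prefer $P_{3-t}$ to $P_t$. Orders within a class are arbitrary. A man is *satisfied*, with utility $1$, if he is matched into his preferred class. All other utilities are $0$. The *surplus* is the number of men minus the number of women.

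**Lemma 10.** *Let all class sizes lie in $[0.9q,1.1q]$, and let the surplus be $t\ge1$. Then every stable matching satisfies at most $0.2q$ men. After any $t$ men are deleted, the men-optimal matching satisfies at least $0.9q$ men.*

*Proof.* In a stable matching some man is unassigned, say in $P_1$. Every woman of $Q_2$ must then be matched into $P_1$, as she would otherwise block with him. So no man of $P_2$ is satisfied, and at most $|P_1|-|Q_2|\le0.2q$ men of $P_1$ are.

After the deletions the sides are equally large, so by symmetry we may assume $|P_1|\ge|Q_1|$. Match $P_1$ and $Q_1$ stably, and then match the remaining men stably to $Q_2$. No pair blocks within either step. Any other pair contains a satisfied man and a woman of his less preferred class. So this matching is stable and satisfies at least $|Q_1|\ge0.9q$ men. The men-optimal matching satisfies them as well. ∎

**Theorem 11.** *In each of the following cases there is an instance with $n$ agents and utilities in $[0,1]$ for which the following holds with probability $\Omega(1)$. One can delete at most $k$ men from $\mathcal I^*$ so that the resulting men-optimal matching has distance $D$ from $\mathcal S(\mathcal I^*)$.*

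*(a) Uncertain budgets, $1\le k\le\ell$, and even $n\ge400\ell$: here $D=\Omega(n\sqrt{k/\ell})$.*

*(b) Exact budget $\ell\ge1$, $k\ge4\sqrt\ell$, and $n\ge40\ell$ divisible by $4$: here $D=\Omega(n)$.*

*Proof Sketch.* For (b), we use one large gadget. For (a), we use about $\sqrt{k\ell}$ gadgets with varying initial surpluses, so that $\Omega(k)$ of them end up with surplus exactly one. The full proof is in Appendix A. ∎

The matching in Theorem 11 has defect at most $k$ in $\mathcal I^*$. So the lower bounds apply to Theorem 6 as well as to Corollary 8.

Finally, Theorem 7 needs its restriction to a fixed family. Take many copies of the four-agent instance

$$m:w\succ w',\qquad m':w'\succ w,\qquad w:m'\succ z\succ m,\qquad w':m\succ m',$$

where the additional man $z$ is shared by all copies. He first lists a woman who lists only him, and then all copies of $w$. If both survive the deletions, the men-optimal matching gives the men of every intact copy their first choices. Now let $z$ list exactly the women $w$ of the intact copies. Each of them accepts and later rejects him, so all men in these copies receive their second choices. Hence one arbitrary new list, chosen after the deletions, can affect $\Omega(n)$ agents.

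## 6 Conclusion

We have shown that randomness in the number of participants makes the stable matchings of every market robust to adversarial changes. With uncertain budgets, the distance from almost stable to stable follows a tight square-root law.

Our bounds are in expectation and summed over all agents, so they do not protect any particular agent. For long lists they control welfare, but need not control the identity of partners.

Two questions remain open. First, is the factor $\sqrt{\log n}$ in Corollary 8 necessary? Second, the instance in Theorem 11(b) has long lists. If all lists have bounded length, does deleting an exact constant fraction of the agents already protect against any $o(n)$ adversarial deletions?

## A Additional Material for Section 5

*Proof of Theorem 11.* **Uncertain budgets.** Set

$$g=\lceil\sqrt{k\ell}\,\rceil,\qquad\lambda=\ell/g,\qquad B=\lceil2\lambda\rceil,\qquad q=\lfloor n/(5g)\rfloor.$$

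Since $g\le\ell$, we have $\lambda\ge1$. Hence $B\le3\lambda$, $2B+1\le7\lambda$, and $q\ge80\lambda-1\ge20B$.

Create $g$ disjoint gadgets. In each, the classes $P_2,Q_1,Q_2$ have $q$ agents. There are also $q+B$ candidates for $P_1$, in a fixed order. For an *offset* $o\in\{0,\dots,2B\}$, the first $q-B+o$ candidates form $P_1$ and the others have empty lists. Counting all candidates, a gadget has at most $2q+B\le n/(2g)$ agents on each side. Add agents with empty lists until each side has $n/2$ agents.

Choose the offsets independently and uniformly at random. Call a gadget *light* if fewer than $B$ of its agents, counting all candidates, are deleted. This event does not depend on the offsets. The expected number of deletions in a gadget is at most $\lambda\le B/2$, so each gadget is light with probability at least $1/2$. Consequently, with probability at least $1/3$, at least $g/4$ gadgets are light. Condition on such a set of deleted agents.

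In a light gadget, the remaining class sizes lie in $[q-2B,q+B]\subseteq[0.9q,1.1q]$. Its surplus is negative for $o=0$, is at least $1$ for $o=2B$, and grows by at most one when $o$ grows by one. So its surplus is exactly $1$ with probability at least $1/(7\lambda)$, independently of the other gadgets.

Let $Y$ count the light gadgets with surplus $1$. It is a sum of independent indicators with mean

$$\mu\ge\frac g{28\lambda}=\frac{g^2}{28\ell}\ge\frac k{28}.$$

By the Paley–Zygmund inequality,

$$\Pr(Y\ge\mu/2)\ge\frac{\mu^2}{4(\mu^2+\mu)}\ge\frac1{116}.$$

Thus $Y\ge k/56$ holds with overall probability at least $1/348$. By averaging, the same is true for some fixed choice of offsets. This choice defines the instance.

On this event, delete one man from each of $\min\{Y,k\}$ gadgets counted by $Y$. Every stable matching of $\mathcal I^*$ is stable within each gadget. By Lemma 10, its distance from the new men-optimal matching is at least

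$$0.7q\cdot\frac k{56}=\Omega\Big(\frac{nk}g\Big)=\Omega\Big(n\sqrt{k/\ell}\Big).$$

**Exact budget.** Take one gadget with four classes of size $q=n/4$. Since $\ell\le0.1q$, all remaining class sizes lie in $[0.9q,q]$.

The surplus $t=L_W-L_U$ is symmetric about zero and has variance at most $\ell$. If $\ell$ is odd, then $t\ne0$. If $\ell$ is even, the ratio of consecutive hypergeometric probabilities gives $\Pr(t=2)=\Pr(t=-2)\ge\Pr(t=0)/4$. In both cases $\Pr(t\ge1)\ge1/6$.

By symmetry and Chebyshev's inequality, $\Pr(t>4\sqrt\ell)\le1/32$. So $1\le t\le k$ with probability at least $1/8$. On this event, deleting $t$ men gives distance at least $0.7q=\Omega(n)$ by Lemma 10. ∎
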